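# How Far Stateless Optimizers Can Go: Tight Complexity of Matrix Optimization Without a Momentum Buffer

Claude

*Autonomous unpublished manuscript*

## Abstract

Muon's guarantees rely on a momentum buffer as large as the weight matrix. Stateless optimizers such as SWAN and SinkGD drop this buffer and still train language models well, but the best dimension-free guarantee available to such methods has been unknown. We determine it for operator-norm smooth objectives and nuclear-norm stationarity, under the two standard noise models that both give Muon the complexity $O(L\Delta\sigma^2/\epsilon^4)$. Under an isotropic bound on the noise covariance, the stateless complexity is $\Theta(L\Delta\sigma^4/\epsilon^6)$, and a damped matrix sign attains it. Under a bound on the total variance, it is $(L\Delta/\epsilon^2)\,e^{\Theta(\sigma/\epsilon)}$, and a spectral filter that fades over $\Theta(\sigma/\epsilon)$ octaves attains it. Both upper bounds hold in every dimension. Both lower bounds hold in large dimension against all randomized update rules, even those that keep $o(m^2)$ bits between steps, where $m$ is the smaller matrix dimension. Two noise models that give Muon the same rate are thus exponentially far apart once the buffer is removed.

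## 1 Introduction

Optimizer state takes up much of the memory used to train large models. Muon (Jordan et al., 2024) stores one extra matrix per layer. Low-rank methods compress the state (Zhao et al., 2024), and SWAN and SinkGD (Ma et al., 2024; Scetbon et al., 2025) remove it by applying a nonlinear map to the current stochastic gradient alone. Their success suggests that a well-chosen nonlinearity might replace momentum.

Existing theory does not decide this. Tao, Yu, Zou and Zhang (2026) show that SGD loses a factor of the dimension against Muon, with or without momentum. Momentum-free Muon avoids that loss by accumulating large batches (Tao, Yu and Zhang, 2026), but the accumulator is again a full-size state. Counterexamples for particular stateless rules say nothing about the others. Two questions therefore remain. Can a stateless method have a dimension-free guarantee at a fixed batch size? If so, what is the best one?

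### 1.1 Problem Geometry and Two Noise Models

We minimize $F:\mathbb R^{m\times n}\to\mathbb R$, where $m\le n$. The objective has initial gap $\Delta$ and is $L$-smooth in the operator norm, and the goal is $\|\nabla F\|_*\le\epsilon$. Analyses of Muon bound the gradient noise $N$ in one of two ways:

$$
\text{covariance: }\ \mathbb E[NN^\top]\preceq(\sigma/m)^2I,\qquad\qquad
\text{variance: }\ \mathbb E\|N\|_F^2\le\sigma^2/m .
$$

The first implies the second. With this normalization, each gives $\mathbb E\|N\|_*\le\sigma$. Each also gives Muon the complexity $O(L\Delta\sigma^2/\epsilon^4)$ for small $\epsilon$ (Shen et al., 2025; Yu et al., 2026; Tao, Yu, Zou and Zhang, 2026). We call a bound *dimension-free* if it depends only on $L,\Delta,\sigma,\epsilon$.

### 1.2 Main Contributions

We obtain the following dimension-free complexities.

| Optimizer state | Bounded covariance | Bounded variance |
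|---|---|---|
| Full buffer (Muon, known) | $O(L\Delta\sigma^2/\epsilon^4)$ | $O(L\Delta\sigma^2/\epsilon^4)$ |
| **None, or $o(m^2)$ bits (this work)** | $\Theta(L\Delta\sigma^4/\epsilon^6)$ | $(L\Delta/\epsilon^2)\,e^{\Theta(\sigma/\epsilon)}$ |

1. **Dimension-free optimization without state.** We give a stateless rule for each noise model (Theorems 2 and 5). Each uses one sample per step and needs no symmetry or boundedness of the noise. The price of discarding the state therefore stays bounded as the layer grows.

2. **The exact rate under bounded covariance.** The $\epsilon^{-6}$ rate is optimal up to a universal constant (Theorem 3). Keeping $o(m^2)$ bits improves on keeping nothing by at most a constant factor.

3. **A tight exponential separation under bounded variance.** Every optimizer with $o(m^2)$ bits needs $e^{\Omega(\sigma/\epsilon)}$ samples (Theorem 6). This matches our stateless rule up to the constant in the exponent.

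### 1.3 Comparison with the Muon–SGD Separation

Our starting point is the column-and-diagonal instance that Tao, Yu, Zou and Zhang (2026) use against SGD. It spreads the useful gradient over $\Theta(m)$ singular directions and pools the noise of all rows into one control column. Noise pulses move that column between flat regions of the objective, and these moves cancel the progress made on the diluted gradient.

Their instance is calibrated to a fixed linear update, and a nonlinear rule can recognize the pulses and discard them. We keep the combination of a diluted signal and noise-driven control coordinates, and add three ingredients:

- The control directions are hidden, so that one sample cannot separate them from the signal.
- Moves along them raise the objective irreversibly, at every step size.
- Under bounded variance, a ladder of skewed noises moves all usable signal into exponentially large singular values.

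**Organization.** Section 2 discusses earlier work and Section 3 defines the model. Sections 4 and 5 treat the two noise models. Appendices A and B contain the full proofs.

## 2 Related Work

**Memory-efficient optimizers.** Adafactor (Shazeer and Stern, 2018) factors its second moments, and GaLore (Zhao et al., 2024) keeps its state in a low-rank subspace. He et al. (2025) show that GaLore can fail at a fixed batch size and repair it with random projections, in Euclidean geometry. Yang et al. (2026) and Bai et al. (2026) prove convergence for subspace versions of Muon. These works analyze specific methods, whereas our lower bounds cover all update rules within a memory budget.

**Nonlinear updates without momentum.** Skewed noise biases sign updates (Karimireddy et al., 2019) and clipped updates (Koloskova et al., 2023). Known remedies include momentum (Cutkosky and Mehta, 2020) and symmetry assumptions (Bernstein et al., 2019). Softened matrix signs are also known: Jiang et al. (2026) smooth the nuclear norm for online learning, and Liu et al. (2026) clip the spectrum of the momentum. The contribution of Theorem 2 is the analysis of such a map on a single sample.

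**Lower complexity bounds.** Drori and Shamir (2020) prove lower bounds for SGD, and Arjevani et al. (2023) prove them for all algorithms in Euclidean geometry. Memory–query trade-offs in convex optimization (Marsden et al., 2022; Menart et al., 2026) charge for all storage and concern memory larger than one iterate. Here the iterate is free and the state is much smaller. Our hidden subspace is in the spirit of the vector-in-subspace problem (Klartag and Regev, 2011). One auxiliary component adapts the function of Nemirovski (1994), smoothed as in Guzmán and Nemirovski (2015).

## 3 Preliminaries

**General notation.** We write $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $\|\cdot\|$ for the Euclidean norm. An odd scalar function acts on a matrix through its singular values. The letters $c,C$ denote positive universal constants that may change between occurrences.

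### 3.1 Matrix Geometry and Noise

**Assumption 1 (Initial gap).** $F(0)-\inf F\le\Delta$.

**Assumption 2 (Smoothness).** $\|\nabla F(W)-\nabla F(W')\|_*\le L\|W-W'\|_{\rm op}$ for all $W,W'$.

Queried at $W$, the oracle uses fresh randomness to return $G=\nabla F(W)+N$ with $\mathbb EN=0$. One of the following holds at every $W$.

**Assumption 3a (Bounded covariance).** $\mathbb E[NN^\top]\preceq(\sigma/m)^2I_m$.

**Assumption 3b (Bounded variance).** $\mathbb E\|N\|_F^2\le\sigma^2/m$.

### 3.2 Optimizers and Evaluation Criterion

An *$s$-bit optimizer* starts from $W_1=0$ and a fixed state $S_0$. At step $t$ it receives a sample $G_t$ taken at $W_t$ and computes

$$
(U_t,S_t)=\mathcal A_t(\omega,S_{t-1},G_t),\qquad S_t\in\{0,1\}^s,\qquad W_{t+1}=W_t+U_t .
$$

The measurable maps $\mathcal A_t$ are arbitrary and may depend on all problem parameters. The random seed $\omega$ is free, as is the workspace used within a step. The steps $U_t$ may have any size or rank. The optimizer is *stateless* if $s=0$.

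The model includes SWAN, SinkGD, and finite-precision factored or low-rank states. Gradient accumulation across oracle calls counts as state. The rule does not read $W_t$, since it could otherwise store unlimited data in the low-order digits of the weights. In particular, decoupled weight decay is outside the model.

Let $\mathsf T_a(s)$ be the least $T$ for which some $s$-bit optimizer guarantees

$$
\mathbb E\min_{t\le T}\|\nabla F(W_t)\|_*\le\epsilon
$$

under Assumptions 1, 2 and 3a. Define $\mathsf T_b(s)$ in the same way with 3b. A quantized version of large-batch spectral descent shows that a full buffer recovers Muon's rate in this model.

**Proposition 1 (Full buffer).** *If $\epsilon\le\min\{\sigma,\sqrt{L\Delta}\}$ and $s\ge Cmn\log(n+\sigma/\epsilon+L\Delta/\epsilon^2)$, then $\mathsf T_a(s)\le\mathsf T_b(s)\le CL\Delta\sigma^2/\epsilon^4$.*

Below, $L,\Delta,\sigma>0$ are fixed. "Sufficiently small $\epsilon$" refers to a threshold depending only on these three numbers.

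## 4 Tight Upper and Lower Bounds under Bounded Covariance

### 4.1 Upper Bound for the Damped Matrix Sign

**Theorem 2 (Stateless upper bound).** *Let Assumptions 1, 2 and 3a hold, and let $\epsilon\le\sigma$. Consider*

$$
W_{t+1}=W_t-\eta\,G_t(G_t^\top G_t+\nu^2I)^{-1/2},\qquad \nu=\frac{3\sigma^2}{m\epsilon},\quad \eta=\frac{\epsilon^3}{27L\sigma^2}.
$$

*If $T\ge1458\,L\Delta\sigma^4/\epsilon^6$, then $\frac1T\sum_{t\le T}\mathbb E\|\nabla F(W_t)\|_*\le\epsilon$.*

The update is nearly linear up to about $\sigma/\epsilon$ times the typical singular value of the noise. Appendix A.1 uses the covariance bound to show that saturating beyond this level costs little descent.

### 4.2 Lower Bound for All Low-Memory Optimizers

**Theorem 3 (Polynomial lower bound).** *For sufficiently small $\epsilon$, if $s+1\le m^2(\epsilon/\sigma)^C$, then $\mathsf T_a(s)\ge cL\Delta\sigma^4/\epsilon^6$.*

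**Proof sketch.** Normalize $\epsilon$ and $L$ to constants, and let $R\asymp\sigma^2$. The instance has three mechanisms.

1. **Hidden control directions.** An informative sample shows a random $1/R$ fraction of the singular directions of the signal. It also contains equally many control directions of the same magnitude. The two parts look alike, so a step that moves the control part by $h$ gains only $h/R$ on the signal.

2. **An irreversible toll.** If $|h|\ge1/R$, a control coordinate lands on a plateau where the objective is higher by at least $2|h|/R$. The oracle never shows that direction again, and the state is too small to remember it. Only steps with $|h|<1/R$ make net progress, and each gains $O(R^{-2})$.

3. **Protection against huge steps.** A huge step could amplify the little that the state does remember. Far from the origin, we therefore switch to an independent hard function. The switch is driven by a staircase whose thin ramps the optimizer is unlikely to hit.

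Using up the initial gap thus takes $\Omega(\Delta R^2)$ steps. Appendix B gives the full proof. ∎

### 4.3 Tight Complexity Characterization

Theorems 2 and 3 together give the following.

**Theorem 4.** *Under the conditions of Theorem 3, $\mathsf T_a(s)=\Theta(L\Delta\sigma^4/\epsilon^6)$, and a stateless optimizer attains this rate.*

## 5 Exponential Separation under Bounded Variance

### 5.1 Upper Bound for the Fading Filter

Under Assumption 3b, a constant share of the variance can sit near any chosen clipping threshold. We therefore reduce the gain gradually over many scales. For $\Lambda\ge16$, define

$$
k(\lambda)=\Big(1-\frac{\log_+|\lambda|}{\Lambda}\Big)_+,\qquad
\varphi(\lambda)=\lambda\,k(\lambda)^2+\Lambda^{-2}\operatorname{clip}_\Lambda(\lambda),
$$

where $\operatorname{clip}_\Lambda$ is the projection onto $[-\Lambda,\Lambda]$.

**Theorem 5 (Stateless upper bound).** *Let Assumptions 1, 2 and 3b hold, and let $\epsilon\le\sigma$. Consider*

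$$
W_{t+1}=W_t-\eta\,\varphi(mG_t/\sigma),\qquad \Lambda=\frac{164\sigma}{\epsilon},\quad \eta=\frac{\epsilon}{16L\Lambda e^{2\Lambda}}.
$$

*If $T\ge128\Lambda^2e^{2\Lambda}L\Delta/\epsilon^2$, then $\frac1T\sum_{t\le T}\mathbb E\|\nabla F(W_t)\|_*\le\epsilon$.*

### 5.2 Exponential Lower Bound

**Theorem 6 (Exponential lower bound).** *For sufficiently small $\epsilon$, if $s+1\le m^2e^{-C\sigma/\epsilon}$, then $\mathsf T_b(s)\ge(L\Delta/\epsilon^2)\,e^{c\sigma/\epsilon}$.*

**Proof sketch.** Each sample has components at magnitudes $\ell_0<\dots<\ell_K$, which roughly double from one level to the next. Every level below the top mixes directions that agree with the gradient and directions that oppose it. Their contributions cancel exactly, and one sample does not reveal which is which. Only the top level is useful, and a step of size $h$ there gains at most $2^{-K}|h|$.

We hide the control directions in the top level, so the toll limits progress to $O(4^{-K})$ per step. The whole ladder needs a noise scale of only $O(K\epsilon)$, which allows $K\asymp\sigma/\epsilon$. Appendix B gives the full proof. ∎

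Theorems 5 and 6 together give the following.

**Theorem 7.** *Under the conditions of Theorem 6, $\mathsf T_b(s)=(L\Delta/\epsilon^2)\,e^{\Theta(\sigma/\epsilon)}$, and a stateless optimizer attains this rate.*

### 5.3 When and Why State Matters

1. **Why it matters.** Averaging before orthogonalization separates persistent directions from transient ones. A single sample need not contain that information.

2. **When it matters most.** The loss is a factor $\Theta(\sigma^2/\epsilon^2)$ if every left direction has the same variance budget. It is exponential in $\sigma/\epsilon$ if variance can concentrate in unknown directions.

The lower bounds necessarily require large $m$. In both models SGD is stateless and needs only $O(mL\Delta\sigma^2/\epsilon^4)$ samples for $\epsilon\le\sigma$ (Tao, Yu, Zou and Zhang, 2026).

## 6 Conclusion

Stateless matrix optimization admits dimension-free guarantees. The optimal rate is $\epsilon^{-6}$ under bounded covariance and $e^{\Theta(1/\epsilon)}$ under bounded variance, and $o(m^2)$ bits of state improve neither. These are worst-case results with large, unoptimized constants in the memory thresholds, so they do not predict behavior at current layer widths. Weight decay and anisotropic covariance envelopes remain to be treated.

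---

## Appendix A. Analysis of the Upper Bounds

Write $D=\nabla F(W)$. By Assumption 2,

$$
F(W-\eta U)\le F(W)-\eta\langle D,U\rangle+\tfrac12L\eta^2\|U\|_{\rm op}^2. \tag{1}
$$

### A.1 Proof of Theorem 2

Let $\tau=3\sigma/\epsilon$, so that $\nu=\tau\sigma/m$. Fix $W$ and define

$$
P=(G^\top G+\nu^2I)^{-1/2},\quad \bar P=\mathbb EP,\quad \mathcal I=\mathbb E\langle D,GP\rangle,\quad \mathcal S=\operatorname{tr}(D\bar PD^\top).
$$

With $s_i(G)$ the singular values of $G$, let

$$
\Phi(G)=\big\|[G,\ \nu I_m]\big\|_*-m\nu=\sum_{i\le m}\Big(\sqrt{s_i(G)^2+\nu^2}-\nu\Big).
$$

This function is convex with gradient $GP$, and $\|GP\|_{\rm op}\le1$. Convexity gives $\Phi(G)\le\Phi(N)+\langle D,GP\rangle$. Since $\Phi(N)\le\|N\|_F^2/(2\nu)$,

$$
\mathbb E\Phi(G)\le\mathcal I+\frac{\sigma}{2\tau}. \tag{2}
$$

**Step 1: Bounding the bias.** Because $\mathbb EN=0$,

$$
\mathcal I=\mathcal S+\mathbb E\operatorname{tr}\big(\bar P^{1/2}D^\top N\,(P-\bar P)\bar P^{-1/2}\big).
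$$

Assumption 3a gives $\mathbb E\|\bar P^{1/2}D^\top N\|_F^2\le(\sigma/m)^2\mathcal S$. Since $P^2\preceq P/\nu$,

$$
\mathbb E\|(P-\bar P)\bar P^{-1/2}\|_F^2=\operatorname{tr}(\bar P^{-1}\mathbb EP^2-\bar P)\le\mathbb E\operatorname{tr}(\nu^{-1}I-P)\le\frac{\mathbb E\Phi(G)}{\nu^2}.
$$

Cauchy–Schwarz now yields

$$
\mathcal I\ge\mathcal S-\tau^{-1}\sqrt{\mathcal S\,\mathbb E\Phi(G)}\ge\frac{\mathcal S}{2}-\frac{\mathbb E\Phi(G)}{2\tau^2}.
$$

Substituting (2) and using $\tau\ge1$ gives $\mathcal I\ge\mathcal S/3-\sigma/(4\tau^3)$.

**Step 2: Passing to the nuclear norm.** Let $O$ be the polar factor of $D$. The matrix $P^{-1}-\nu I$ is positive semidefinite with trace $\Phi(G)$. Hence $\operatorname{tr}(OP^{-1}O^\top)\le m\nu+\Phi(G)$. Apply Cauchy–Schwarz to $\|D\|_*=\mathbb E\langle DP^{1/2},OP^{-1/2}\rangle$, then use (2) and $\mathcal I\le\|D\|_*$. This gives

$$
\mathcal S\ge p(\|D\|_*),\qquad p(z)=\frac{z^2}{z+2\tau\sigma}.
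$$

**Step 3: Telescoping.** The function $p$ is convex and increasing on $[0,\infty)$. By (1) and Jensen's inequality,

$$
\frac13\,p\Big(\frac1T\sum_t\mathbb E\|\nabla F(W_t)\|_*\Big)\le\frac{\Delta}{\eta T}+\frac{L\eta}2+\frac{\sigma}{4\tau^3}\le\Big(\frac1{54}+\frac1{54}+\frac1{108}\Big)\frac{\epsilon^3}{\sigma^2}.
$$

The right side is below $\epsilon^3/(21\sigma^2)\le p(\epsilon)/3$. ∎

### A.2 Proof of Theorem 5

The proof rests on a scalar inequality.

**Lemma 8.** *There is a function $\psi:\mathbb R\to\mathbb R$ such that, for all real $\mu,\lambda$,*

$$
\mu\varphi(\lambda)\ge\frac{|\mu|}{2\Lambda}-\frac{\mathbf 1\{\mu\ne0\}}{\Lambda^2}+\psi(\mu)(\lambda-\mu)-\frac{40(\lambda-\mu)^2}{\Lambda^2}.
$$

**Proof.** Set $\psi(0)=0$. By oddness it suffices to treat $\mu>0$. Write $z=\lambda-\mu$. By continuity there is $\lambda_0>0$ with $\lambda_0=\mu\Lambda k_0/4$, where $k_0=k(\lambda_0)$.

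*Case 1: $\Lambda k_0\ge8$.* Set $\psi(\mu)=\mu k_0^2$. For $\lambda\neq0$ put $x=|\lambda|/\lambda_0$, so that $|k(\lambda)-k_0|\le|\log x|/\Lambda$. We have $x|\log x|\le(1+x^2)/2$ and $x\log^2x\le1+x^2$. Therefore

$$
\mu|\lambda|\,|k(\lambda)^2-k_0^2|\le\frac{\mu^2k_0^2}{2}x|\log x|+\frac{\mu^2k_0}{4\Lambda}x\log^2x\le\frac{\mu^2k_0^2}2+\frac{8\lambda^2}{\Lambda^2}.
$$

The final bound is trivial for $\lambda=0$. Also $\lambda^2\le2\mu^2+2z^2$ and $16/\Lambda^2\le k_0^2/4$. It follows that

$$
\mu\lambda k(\lambda)^2\ge\mu^2k_0^2/4+\psi(\mu)z-16z^2/\Lambda^2 .
$$

*Case 2: $\Lambda k_0<8$.* Set $\psi(\mu)=0$. If $\lambda\ge0$, then $\mu\lambda k(\lambda)^2\ge0$. Suppose $\lambda<0$, so that $|z|=\mu+|\lambda|$. Since $\lambda_0<2\mu$, we have $k(\lambda)\le(8+\log_+(2\mu/|\lambda|))/\Lambda$. Using $\log_+^2x\le x$,

$$
\mu|\lambda|k(\lambda)^2\le(128\mu|\lambda|+4\mu^2)/\Lambda^2\le36z^2/\Lambda^2 .
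$$

*The clipped term.* We have $\mu\operatorname{clip}_\Lambda(\lambda)\ge\frac12\min\{\mu^2,\Lambda\mu\}-4z^2$. Indeed, if $|z|\le\mu/2$ then $\lambda\ge\mu/2$. Otherwise the left side is at least $-\mu|z|\ge-2z^2\ge\mu^2/2-4z^2$.

*Combining the bounds.* If $\mu>\Lambda$, the clipped term supplies $\mu/(2\Lambda)$. If $\mu\le\Lambda$, then $\lambda_0\le\Lambda^2$ and $k_0\ge1/2$. Case 1 then applies and supplies $\mu^2/16\ge\mu/(2\Lambda)-\Lambda^{-2}$. ∎

We lift the lemma to matrices by the argument behind Klein's trace inequality. Let $A$ and $B$ be the symmetric dilations of $mD/\sigma$ and $mG/\sigma$, where the dilation of $X$ is $\left(\begin{smallmatrix}0&X\\X^\top&0\end{smallmatrix}\right)$. Take orthonormal eigenpairs $(\mu_i,u_i)$ of $A$ and $(\lambda_j,v_j)$ of $B$. Summing Lemma 8 with the doubly stochastic weights $\langle u_i,v_j\rangle^2$ gives

$$
\operatorname{tr}(A\varphi(B))\ge\frac{\operatorname{tr}|A|}{2\Lambda}-\frac{2m}{\Lambda^2}+\operatorname{tr}\big(\psi(A)(B-A)\big)-\frac{40\|B-A\|_F^2}{\Lambda^2}.
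$$

The third term has mean zero, and $\mathbb E\|B-A\|_F^2\le2m$. Since $\varphi$ is odd, $\varphi(B)$ is the dilation of $\varphi(mG/\sigma)$. Hence

$$
\mathbb E\langle D,\varphi(mG/\sigma)\rangle\ge\frac{\|D\|_*}{2\Lambda}-\frac{41\sigma}{\Lambda^2}=\frac{\|D\|_*-\epsilon/2}{2\Lambda}.
$$

Finally, $|\varphi|\le2e^\Lambda$. Telescoping (1) bounds the average expected gradient norm by

$$
\epsilon/2+2\Lambda\Delta/(\eta T)+4\Lambda L\eta e^{2\Lambda}\le\epsilon .\qquad∎
$$

### A.3 Proof of Proposition 1

Run $K=\lceil8L\Delta/\epsilon^2\rceil$ rounds with $\eta=\epsilon/(2L)$. Each round sums $\lceil64\sigma^2/\epsilon^2\rceil$ samples at one point, then moves by $-\eta$ times the polar factor of the sum. By (1) and Assumption 1, $\|\nabla F(0)\|_*\le\sqrt{2L\Delta}$. All gradient entries along the run are thus at most $A=\sqrt{2L\Delta}+L\eta K$ in magnitude.

Before adding a sample, clip its entries at $A+16\sigma^2/\epsilon$ and round them to multiples of $\epsilon/(16mn)$. The sum then fits in the stated memory. Clipping changes entry $(i,j)$ by at most $\epsilon N_{ij}^2/(16\sigma^2)$. Clipping, rounding and sampling therefore contribute at most $\epsilon/16$, $\epsilon/16$ and $\epsilon/8$ to the expected nuclear error of the average.

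The polar factor has inner product with $D$ at least $\|D\|_*$ minus twice this error. By (1), the average expected gradient norm is at most $\Delta/(\eta K)+\epsilon/2+L\eta/2\le\epsilon$. ∎

## Appendix B. Analysis of the Lower Bounds

One construction proves both theorems. Its input is a list of scalar multipliers.

### B.1 Multiplier Patterns and the Normalized Bound

A *pattern* consists of reals $\lambda_1,\dots,\lambda_R$, signs $\varsigma_i\in\{\pm1\}$ with $\varsigma_i\lambda_i=|\lambda_i|$, and a partition of $[R]$ into *types*. Let $\mu_i$ be the average of the multipliers in the type of $i$, and let $\bar\ell=\max_i|\lambda_i|$. We require, for some number $a$,

$$
\sum_{i:|\lambda_i|=\ell}\varsigma_i\mu_i=\begin{cases}0,&\ell<\bar\ell,\\ aR,&\ell=\bar\ell,\end{cases} \tag{3}
$$

$$
\bar\ell\le R,\qquad \frac12\le\frac1R\sum_i|\mu_i|\le4,\qquad R^{-1}\le a\le R^{-1/2}. \tag{4}
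$$

**The spike pattern.** Take $R$ odd, one type, and $\lambda=(R,0,\dots,0)$. Give half of the zeros each sign. Then every $\mu_i=1$, and (3)–(4) hold with $a=1/R$.

**The ladder pattern.** Let $K\ge4$ be a power of $4$, and set $\ell_k=2^k(K+3k)/\sqrt K$ for $0\le k\le K$.

- Type $0$ has $4^K$ indices. A fraction $(1+K^{-1/2})/2$ of them have multiplier $\ell_0$ and the rest have $-\ell_0$. Its mean is $1$.
- Type $k\in[K]$ has $2\cdot4^{K-k}$ indices with multiplier $\ell_{k-1}$ and $4^{K-k}$ indices with multiplier $-\ell_k$. Its mean is $-2^k/\sqrt K$.

Thus $R=2\cdot4^K-1$. At level $\ell_k$, type $k$ contributes $4^K2^{-k}/\sqrt K$ to (3). If $k<K$, type $k+1$ contributes the negative of this. So (3) holds with $a=2^K/(R\sqrt K)$. Direct summation gives (4), together with

$$
\frac1R\sum_i\lambda_i^2\le49K^2,\qquad Ra^2\le1/K. \tag{5}
$$

**Proposition 9 (Normalized lower bound).** *There are universal constants $R_0,C_0,C_1$ with the following property. Take either pattern with $R\ge R_0$, and let*

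$$
1\le\Delta_0\le R^2,\qquad T=\lfloor\Delta_0/(4a^2)\rfloor,\qquad s+1\le m^2R^{-C_1}.
$$

*For every $s$-bit optimizer there are a $C_0$-smooth objective with gap at most $\Delta_0$ and an unbiased oracle such that*

$$
\Pr\Big(\min_{t\le T}\|\nabla F(W_t)\|_*\ge\tfrac1{13}\Big)\ge\tfrac12 .
$$

*For the spike, the oracle satisfies Assumption 3a with $\sigma=C_0\sqrt R$. For the ladder, it satisfies Assumption 3b with $\sigma=C_0K$.*

Throughout, $R$ is large, so $T\ge2$ and $\Delta_0\le T\le R^4$. We call a quantity *polynomial* if it is at most $R^C$. The constant $C_1$ is chosen last, so $m$ exceeds each polynomial quantity below by any required polynomial factor.

### B.2 Hard Instance Geometry

**Building block 1: A fallback function.** This function keeps the gradient large once the optimizer leaves the main region.

**Lemma 10.** *There are $d\le CT^5$, $H\in[T,CT^9]$, and a random $f:\mathbb R^d\to[0,\infty)$ with $1$-Lipschitz gradient, $f(0)\le H$ and $\|\nabla f\|^2\le H$, such that the following holds. For every randomized algorithm making $T$ exact value-and-gradient queries, with probability at least $0.9$ all queries satisfy $\|\nabla f\|\ge\sqrt d$.*

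**Building block 2: The toll.** Set $h_j=2^ja$ and $B_j=4ah_j$. Let $J$ be the least integer with $B_J\ge6H$, so that $J\le C\log R$. For $0\le j\le J$, choose $\alpha_j>0$ with $\sum_j\alpha_j^2=1$ and $\alpha_j^2$ proportional to $2^{-j}+1/(J+1)$. The normalizing sum is at most $3$. With $\rho_j=\alpha_jh_j/8$, we get

$$
\rho_j\ge\frac a{14},\qquad \frac{B_j}{\rho_j^2}\le768,\qquad \sum_j\Big(\frac{2B_j}{\rho_j}\Big)^2\le\kappa^2,\quad\text{where }\kappa:=112a(J+1)\le1. \tag{6}
$$

The control variable $y\in\mathbb R^M$, with $M=(J+1)TR$, has coordinates $\iota=(j,k,i)$ for $0\le j\le J$, $k\in[T]$ and $i\in[R]$. We call $y_{jk}\in\mathbb R^R$ a *group* at scale $j$.

Fix a radial $C^2$ function $\chi:\mathbb R^R\to[0,1]$ that equals $0$ on the unit ball and $1$ outside the ball of radius $2$, with $\|\nabla\chi\|\le2$ and $\|\nabla^2\chi\|_{\rm op}\le C$. The toll is

$$
V(y)=\sum_{j,k}B_j\,\chi(y_{jk}/\rho_j),\qquad 0\le V\le V_{\max}:=2TB_J .
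$$

Its Hessian is block diagonal, so (6) gives $\|\nabla^2V\|_{\rm op}\le C$. Since $V\ge0$, this implies $\|\nabla V\|^2\le CV$. Also by (6), $\|\nabla V\|^2\le T\kappa^2\le H$.

**Building block 3: Hidden coordinates.** Let $r=\lfloor m/(2R+2)\rfloor\ge m/(8R)$ and $n_0=(R+1)r\le m/2$. Write $\bar W$ for the first $n_0$ columns of $W$. Matrices with $n_0$ columns are padded with zeros when needed.

Draw a Haar orthogonal matrix $[O_0,O_1]$ of order $n_0$, where $O_0$ has $r$ columns. Independently draw $\Gamma\in\mathbb R^{m\times Rr}$ and matrices $\Gamma_\iota\in\mathbb R^{m\times r}$, all with i.i.d. $\mathcal N(0,1/m)$ entries. Let $\mathsf L,\mathsf M,\mathsf S$ be the diagonal matrices that repeat each $\lambda_i,\mu_i,\varsigma_i$, respectively, $r$ times. Define

$$
Q=\Gamma\mathsf MO_1^\top,\quad Z_\iota=\Gamma_\iota O_0^\top,\qquad
w(W)=\frac{\langle Q,W\rangle}{Rr},\quad y_\iota(W)=\frac{\langle Z_\iota,W\rangle}{r}.
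$$

Choose $d$ disjoint subsets of $\{n_0+1,\dots,m\}$, each of size $\lfloor m/(2d)\rfloor$. Let $x_l(W)$ be $d^{-1/2}$ times the average of the diagonal entries of $W$ indexed by the $l$-th subset. The adjoint $\mathcal X$ of the map $x$ satisfies

$$
\|\mathcal X(g)\|_*\ge\|g\|/\sqrt d,\qquad \|\mathcal X(g)\|_{\rm op}\le4\sqrt d\,\|g\|_\infty/m. \tag{7}
$$

Let $\mathcal G$ be the event that all of the following hold:

- $\|\Gamma\|_{\rm op}\le3$, and each column of $\Gamma$ has squared norm at least $1/2$.
- $\|\sum_\iota\xi_\iota\Gamma_\iota\|_{\rm op}\le6\|\xi\|$ for all $\xi\in\mathbb R^M$.
- $\|[\sum_{j,k}v_{jk}\Gamma_{jk1},\dots,\sum_{j,k}v_{jk}\Gamma_{jkR}]\|_{\rm op}\le6\|v\|$ for all $v\in\mathbb R^{(J+1)T}$.

A Gaussian matrix of this kind with at most $m$ columns has norm above $3$ with probability at most $e^{-m/2}$. A column is too short with probability at most $e^{-m/16}$. Taking $\frac12$-nets of size at most $5^M$ for the last two items gives $\Pr(\mathcal G)\ge0.99$. On $\mathcal G$, the linear map $W\mapsto(w,y,x)$ has norm at most $C$ from the operator norm to the Euclidean norm.

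**Building block 4: A radial staircase.** Set

$$
\gamma=\frac1{R(M+d)},\qquad \delta=\frac1{RT},\qquad b=\frac{\delta^2\gamma}{M+d}.
$$

Let $\operatorname{st}$ be a nondecreasing $C^2$ function with $\operatorname{st}(z+1)=\operatorname{st}(z)+1$, $\operatorname{st}(0)=0$, and $\operatorname{st}=1$ on $[\delta,1]$. Choose it with first and second derivatives bounded by $C/\delta$ and $C/\delta^2$. For an independent uniform $u\in[0,1]$, define

$$
\varrho(W)=\sqrt{1+\|\bar W\|_F^2/m},\qquad q(W)=b\operatorname{st}(\varrho(W)+u).
$$

Then $|q-b\varrho|\le2b$. The function $\varrho$ is $1$-Lipschitz and $1$-smooth in the operator norm. Since $b\le\delta^2$, the function $q$ is $C$-Lipschitz and $C$-smooth.

**The objective.** Fix an odd $C^2$ function $\vartheta$ with $0\le\vartheta'\le1$, with $\vartheta(z)=z$ for $|z|\le\frac12$, and with $\vartheta'(z)=0$ for $|z|\ge1$. Fix a convex $C^2$ function $p$ equal to $\max\{z,0\}$ for $|z|\ge1$. Define the smooth maximum $A\vee B=B+Hp((A-B)/H)$. It lies between $\max\{A,B\}$ and $\max\{A,B\}+H$. When $|A-B|\ge H$, its value and gradient are those of the larger argument. Set

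$$
F_1=V-(\Delta_0+V)\,\vartheta\Big(\frac{w}{\Delta_0+V}\Big),\qquad F_2=f(x)+(3V\vee q)-4H,
$$

$$
\Psi(w,y,x,q)=F_1\vee F_2,\qquad F(W)=\Psi\big(w(W),y(W),x(W),q(W)\big).
$$

In the main region, the objective is simply the toll minus the signal, $V-w$.

**Lemma 11 (Global geometry).** *The gradient of $\Psi$ is $C$-Lipschitz. On $\mathcal G$, the objective $F$ is $C$-smooth and $F(0)-\inf F\le\Delta_0$. At every point there is $\pi\in[0,1]$ such that*

$$
\theta:=-\partial_w\Psi=\pi\,\vartheta'\Big(\frac w{\Delta_0+V}\Big),\qquad g:=\nabla_x\Psi=(1-\pi)\nabla f(x),
$$

*and $\xi:=\nabla_y\Psi$ equals $\nabla V$ times a scalar in $[-3,3]$. If $V\ge6H$, then $\pi=0$. If $q\ge3V_{\max}+6H$, then $\pi=0$ and $\xi=0$.*

### B.3 The Oracle

The *score* of group $(j,k)$ is $\min\{\|y_{jk}\|,\,3\rho_j-\|y_{jk}\|\}$. At each scale $j$, the group with the largest score is *active*, with ties broken by index. Denote its index by $k_j$.

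A query is *exceptional* if $\operatorname{st}'(\varrho(W)+u)\ne0$ or $\|\xi\|>3\kappa$. At such a query the oracle returns the exact gradient. Otherwise it rounds each coordinate of $\xi$ and $g$, independently and without bias, to a neighboring multiple of $\gamma$. Call the results $\hat\xi$ and $\hat g$, and note that zero coordinates stay zero. The oracle returns $G=Y+\mathcal X(\hat g)$, where

$$
Y=\begin{cases}\dfrac2r\sum_\iota\hat\xi_\iota Z_\iota&\text{with probability }1/2\quad\text{(toll sample)},\\[6pt]
-\dfrac{2}{Rr}\,\Pi&\text{with probability }\theta/2\quad\text{(pulse)},\\[6pt]
0&\text{otherwise.}\end{cases}
$$

The pulse matrix is

$$
\Pi=\Gamma\,\Omega\mathsf L\Omega^\top O_1^\top+e\,\bar\ell\sum_j\alpha_jZ_{j,k_j,i}.
$$

Here $e\in\{\pm1\}$ and $i\in[R]$ are uniform. The matrix $\Omega$ is block diagonal, with an independent Haar block for each type. All three are drawn afresh at each query.

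**Lemma 12 (Admissibility).** *On $\mathcal G$, this oracle is unbiased and satisfies the noise bounds in Proposition 9.*

### B.4 Proof of the Normalized Lower Bound

Set $\varrho_0=(3V_{\max}+6H+2)/b$ and $\zeta=a^2/(100RT)$. Both $\varrho_0$ and $1/\zeta$ are polynomial. The next lemma describes the effect of any bounded move computed from one sample.

**Lemma 13 (One move).** *Fix a measurable map $\mathcal U$ into $\mathbb R^{m\times n_0}$ with $\|\mathcal U(\cdot)\|_F\le2\varrho_0\sqrt m$, and put $U=\mathcal U(Y)$. In each case below, the probability that $\mathcal G$ holds and the conclusion fails is at most $R^C\exp(-m^2R^{-C})$.*

1. *Let $Y$ be a toll sample with fixed $\hat\xi$, possibly zero. Then $|w(U)|\le\zeta$, and $|y_\iota(U)|\le\zeta$ whenever $\hat\xi_\iota=0$.*
2. *Let $Y$ be a pulse with fixed $(k_0,\dots,k_J,i,e)$. Let $\beta\in\mathbb R^M$ equal $e\alpha_j$ at $(j,k_j,i)$ and zero elsewhere. With $h=\langle\beta,y(U)\rangle$, we have $|w(U)-ah|\le\zeta$ and $\|y(U)-h\beta\|_\infty\le\zeta$.*

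**Proof of Proposition 9.** We first study an *idealized run*. In it, the oracle evaluates $\theta,\xi,g$ with $b\varrho(W)$ in place of $q(W)$ and treats no query as exceptional. This run is independent of $u$.

Call a time *near* if $\varrho(W_t)\le\varrho_0$, and *far* otherwise. Time $1$ is near. At far times, Lemma 11 gives $\pi=0$ and $\xi=0$, so $Y=0$.

**Step 1: A union bound over everything the optimizer can know.** Fix the seed $\omega$, and draw the matrices $\Omega_1,\dots,\Omega_T$ in advance. For consecutive near times $t<t'$, call $\bar W_{t'}-\bar W_t$ a *move*. Its *context* consists of:

- the times $t,t'$ and the state $S_{t-1}$;
- the rounded vectors $\hat g_t,\dots,\hat g_{t'-1}$;
- the label of $Y_t$, which is either $\hat\xi$ or $(k_0,\dots,k_J,i,e)$. The outcome $Y_t=0$ has label $\hat\xi=0$.

All intermediate samples have $Y=0$. For each fixed context, simulating the optimizer therefore expresses the move as a fixed function of $Y_t$. Replace this function by zero wherever its norm exceeds $2\varrho_0\sqrt m$. This changes no actual move, because both endpoints of a move are near.

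Since $\|\xi\|\le3\sqrt H$ and $\|g\|\le\sqrt H$, there are at most $2^s\exp(R^C)$ contexts. Apply Lemma 13 to each of them. For $C_1$ large, with probability at least $0.98$, the event $\mathcal G$ holds and every move obeys the conclusion of the lemma. Work on this event in Steps 2 and 3.

**Step 2: Only active groups move appreciably.** Put $\zeta'=\sqrt R\,\zeta$. By (6), $T\zeta'<\rho_j/5$ for every $j$. We claim that at the $l$-th near time, each scale has at most one group with score above $(l-1)\zeta'$.

This holds at $l=1$, where $y=0$. Suppose it holds at $l$. Every inactive group then has score below $\rho_j$, so it lies where $\chi$ is flat. Thus $\xi$ and $\hat\xi$ vanish on inactive groups, and so does $\beta$. By Lemma 13, each inactive group moves by at most $\zeta'$. Scores are $1$-Lipschitz, so the claim holds at $l+1$.

Only active groups contribute to $\nabla V$, and (6) gives

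$$
\|\nabla V\|\le\kappa\quad\text{at every near time.} \tag{8}
$$

At each near time, every scale has a group that was not active at any earlier near time. That group has norm at most $T\zeta'$ and hence a nonnegative score. The active group therefore also has a nonnegative score, so its norm is at most $3\rho_j$.

Call a group *spent* once its norm reaches $4\rho_j$ at a near time. By induction, at all later near times it is inactive and has norm at least $4\rho_j-T\zeta'>3\rho_j$. It contributes $B_j$ to the toll at each of those times.

**Step 3: The toll pays for the progress.** A move that does not come from a pulse changes $w$ by at most $\zeta$. A pulse move with $|h|<h_0=a$ changes $w$ by at most $a^2+\zeta$.

For any other pulse move, let $j\le J$ be the largest index with $h_j\le|h|$. One coordinate of the active group at scale $j$ changes by at least $\alpha_jh_j-\zeta=8\rho_j-\zeta$. That group had norm at most $3\rho_j$, so it becomes newly spent. If $j=J$, then $V\ge6H$ at all later near times. If $j<J$, the move changes $w$ by at most $2ah_j+\zeta=B_j/2+\zeta$.

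Sum over the moves and use $T(a^2+\zeta)\le\Delta_0/2$. At every near time,

$$
V\ge6H\qquad\text{or}\qquad|w|\le(\Delta_0+V)/2. \tag{9}
$$

**Step 4: Returning to the true oracle.** The idealized run accesses $f$ only through its value and gradient at the points $x(W_t)$. By Lemma 10, with probability at least $0.9$, we have $\|\nabla f(x(W_t))\|\ge\sqrt d$ for all $t\le T$. The run is independent of $u$, so the probability that some $\operatorname{st}'(\varrho(W_t)+u)$ is nonzero is at most $T\delta=1/R$.

Now consider the run that uses the true $q$ but still treats no query as exceptional. At a common query, its coefficients $(\theta,\xi,g)$ differ from the idealized ones by at most $Cb$. The total variation distance between unbiased roundings of two scalars is at most their difference divided by $\gamma$. The two sample laws are therefore within $Cb(M+d)/\gamma=C\delta^2$ in total variation. Conditionally on the instance, couple the runs so that they agree except with probability $CT\delta^2$.

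All the good events hold together with probability at least $1/2$. On their intersection, $\|\xi\|\le3\kappa$ at near times by (8). At far times $q\ge3V_{\max}+6H$, so $\pi=0$ and $\xi=0$. No query is exceptional, and the true run coincides with the other two.

**Step 5: The gradient stays large.** On this event, (9) and Lemma 11 give $\theta=\pi$ at every query. Since $\nabla q=0$ at these queries,

$$
\nabla F=-\frac{\pi Q}{Rr}+\frac1r\sum_\iota\xi_\iota Z_\iota+(1-\pi)\mathcal X(\nabla f).
$$

Test against $-\frac13\Gamma\operatorname{sign}(\mathsf M)O_1^\top$. This matrix has operator norm at most $1$ and is orthogonal to the last two terms. Thus $\|\nabla F\|_*\ge\pi\sum_i|\mu_i|/(6R)\ge\pi/12$. Deleting the first $n_0$ columns and using (7) gives $\|\nabla F\|_*\ge1-\pi$. Hence $\|\nabla F\|_*\ge1/13$.

Averaging over the random instance yields a fixed instance in $\mathcal G$ on which this happens with probability at least $1/2$. It is admissible by Lemmas 11 and 12. ∎

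### B.5 Scale Restoration

**Proof of Theorems 3 and 6.** Put $\epsilon'=27\epsilon$ and $\Delta_0=L\Delta/(C_0\epsilon'^2)$. Replace $F$ by

$$
W\mapsto\frac{C_0\epsilon'^2}{L}\,F\Big(\frac{LW}{C_0\epsilon'}\Big),
$$

and multiply the samples by $\epsilon'$. The new objective is $L$-smooth with gap at most $\Delta$. An $s$-bit optimizer for it rescales to an $s$-bit optimizer for $F$. By Proposition 9, the expected minimum gradient norm over $T$ queries is at least $\epsilon'/26>\epsilon$.

For Theorem 3, use the spike with $R$ the largest odd integer at most $(\sigma/(C_0\epsilon'))^2$. Then $T\ge\Delta_0R^2/8\ge cL\Delta\sigma^4/\epsilon^6$.

For Theorem 6, use the ladder with $K$ the largest power of $4$ at most $\sigma/(C_0\epsilon')$. Then $T\ge\Delta_04^K/8$, which is at least $(L\Delta/\epsilon^2)e^{c\sigma/\epsilon}$ for small $\epsilon$.

In both cases, $R\ge R_0$ and $1\le\Delta_0\le R^2$ once $\epsilon$ is sufficiently small. The hypothesis on $s$ implies $s+1\le m^2R^{-C_1}$. ∎

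### B.6 Proofs of Supporting Lemmas

**Proof of Lemma 10.** Let $A=23T^2$, $\kappa_0=1/(4A)$ and $d=\lceil2\kappa_0^{-2}\log(40T^2)\rceil$. Draw $v_1,\dots,v_T$ independently and uniformly from $\{\pm d^{-1/2}\}^d$. Define

$$
\phi_t(x)=\max\Big\{\max_{i\le t}\big(\langle v_i,x\rangle-5i\big),\ \|x\|-A\Big\},\qquad
\tilde\phi_t(x)=\min_z\Big\{\phi_t(z)+\tfrac12\|x-z\|^2\Big\}.
$$

Each envelope $\tilde\phi_t$ is convex, $1$-Lipschitz and $1$-smooth, and lies between $\phi_t-\frac12$ and $\phi_t$. Its value and gradient at $x$ depend only on $\phi_t$ on the unit ball around $x$.

Answer the $t$-th query $x_t$ using $\tilde\phi_t$. Then $x_t$ is independent of $v_t,\dots,v_T$. By Hoeffding's inequality, with probability at least $1-4T^2e^{-d\kappa_0^2/2}\ge0.9$,

$$
|\langle v_i,x_t\rangle|\le\kappa_0\|x_t\|\quad(i\ge t),\qquad |\langle v_i,v_l\rangle|\le\kappa_0\quad(i\ne l).
$$

On the unit ball around $x_t$, each affine term with $i>t$ is then at most $\kappa_0\|x_t\|-5t-4$. This is below the $t$-th term if $\|x_t\|\le2A$, and below the norm term otherwise. So all answers agree with those of $\tilde\phi_T$.

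The point $x^\star=-12T\sum_iv_i$ has $\|x^\star\|\le12T^2$ and $\tilde\phi_T(x^\star)\le-11T$. If $\|x_t\|\le2A$, the $T$-th term gives $\tilde\phi_T(x_t)\ge-6T$. Convexity then gives $\|\nabla\tilde\phi_T(x_t)\|\ge5T/(3A)\ge1/(14T)$. If $\|x_t\|>2A$, the norm term gives the bound $1/3$ in the same way.

Take $f(x)=A_1^2\big(\tilde\phi_T(x/A_1)+A\big)$, with $A_1=14T\sqrt d$ and $H=A_1^2A$. ∎

**Proof of Lemma 11.** Write $z=w/(\Delta_0+V)$. Then $\partial_wF_1=-\vartheta'(z)$ and $\partial_VF_1=1-\vartheta(z)+z\vartheta'(z)\in[-3,3]$. With $v=(1,-z\nabla V)$, the Hessian in $(w,y)$ is

$$
\partial_VF_1\cdot\operatorname{diag}(0,\nabla^2V)-\frac{\vartheta''(z)}{\Delta_0+V}\,vv^\top .
$$

Its norm is at most $C$, because $\vartheta''$ vanishes for $|z|\ge1$ and $\|\nabla V\|^2\le CV$.

Each of $F_1$, $V$, $f$ and the coordinate $q$ has a $C$-Lipschitz gradient of norm at most $C\sqrt H$. The operation $\vee$ preserves this property. Indeed, its gradient is a convex combination of the two gradients, with a weight that is $CH^{-1/2}$-Lipschitz. This proves the smoothness of $\Psi$ and the formulas for $\theta,\xi,g$, where $\pi$ is the weight on $F_1$. Smoothness of $F$ follows from the chain rule, since $0\le\partial_q\Psi\le1$.

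Everywhere, $-\Delta_0\le F_1\le\Delta_0+2V$, so $F\ge-\Delta_0$. At $W=0$ we have $F_1=0$ and $F_2\le-H$, so $F(0)=0$. Finally,

$$
F_2-F_1\ge\max\{V,\ q-2V\}-5H .
$$

This gives $\pi=0$ in both stated cases. In the second case $q\ge3V+H$ as well, so $\xi=0$. ∎

**Proof of Lemma 12.** Exceptional queries have no noise. At other queries, $\mathbb E[\Omega\mathsf L\Omega^\top]=\mathsf M$ gives $\mathbb E\Pi=Q$. Hence

$$
\mathbb EG=-\frac{\theta Q}{Rr}+\frac1r\sum_\iota\xi_\iota Z_\iota+\mathcal X(g)=\nabla F .
$$

The two parts of $G$ occupy disjoint columns. By (7), $\mathbb E[NN^\top]\preceq\mathbb E[YY^\top]+16m^{-2}I$. Since $\|\hat\xi\|\le4\kappa$, a toll sample has rank at most $r$ and operator norm at most $48\kappa/r$.

For the spike, $\mathbb E[\Omega\mathsf L^2\Omega^\top]=RI$. The first and third conditions of $\mathcal G$ give $\mathbb E[\Pi\Pi^\top]\preceq(9R+36R)I$. Since $R\kappa\le C\log R$,

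$$
\mathbb E[NN^\top]\preceq C(R+R^2\kappa^2)m^{-2}I\preceq CRm^{-2}I .
$$

For the ladder, $\|\Pi\|_F^2\le45r\sum_i\lambda_i^2$. By (5) and $J\le CK$,

$$
\mathbb E\|N\|_F^2\le\frac Cm\Big(\frac1R\sum_i\lambda_i^2+R\kappa^2+1\Big)\le\frac{CK^2}m .\qquad∎
$$

**Proof of Lemma 13.** We use the Gromov–Milman inequality (see Meckes, 2019, Theorem 5.17). If $\Omega'$ is Haar on $SO(k)$ with $k\ge3$, and $\phi$ is $A$-Lipschitz in the Frobenius norm, then

$$
\Pr\big(|\phi(\Omega')-\mathbb E\phi(\Omega')|\ge z\big)\le2\exp(-ckz^2/A^2). \tag{10}
$$

*Part 1.* Condition on $[O_0,O_1]$ and on the matrices $\Gamma_\iota$ with $\hat\xi_\iota\ne0$. This fixes $U$. Each quantity in the claim is then a centered Gaussian with variance at most $4\varrho_0^2/r^2$; for $w(U)$ we use $|\mu_i|\le R$. A Gaussian tail bound and a union bound finish this part.

*Part 2.* Put $\Gamma_0=\sum_\iota\beta_\iota\Gamma_\iota$, so that $h=\langle\Gamma_0O_0^\top,U\rangle/r$. Since $\|\beta\|=1$, each matrix $\Gamma_\iota-\beta_\iota\Gamma_0$ is independent of $(\Gamma_0,\Gamma,O_0,O_1,\Omega)$. The argument of Part 1 therefore bounds $y_\iota(U)-h\beta_\iota$.

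For the signal, define

$$
\Xi=[\Gamma_0,\ \Gamma\Omega\mathsf S],\quad O=[O_0,\ O_1\Omega],\quad
\mathsf D=\operatorname{diag}(\bar\ell I_r,\ |\mathsf L|),\quad \mathsf A=\operatorname{diag}(-aI_r,\ \mathsf S\mathsf M/R).
$$

The matrix $\Xi$ has i.i.d. Gaussian entries, $O$ is Haar, and the two are independent. On $\mathcal G$ we have $\|\Xi\|_{\rm op}\le9$. Since $\Omega$ commutes with $\mathsf M$,

$$
\Pi=\Xi\mathsf DO^\top,\qquad w(U)-ah=\frac1r\langle\Xi\mathsf AO^\top,U\rangle .
$$

By (3), $\mathsf A$ has trace zero on every eigenspace of $\mathsf D$. By (4), $\|\mathsf A\|_{\rm op}\le1$. There are at most $R$ such eigenspaces, each of dimension at least $r$.

Let $\Omega'$ act on these eigenspaces by independent Haar rotations. Replacing $(\Xi,O)$ by $(\Xi\Omega',O\Omega')$ preserves their joint law. It also leaves $\Pi$, $U$ and $\|\Xi\|_{\rm op}$ unchanged. It thus suffices to fix $(\Xi,O)$ with $\|\Xi\|_{\rm op}\le9$ and bound

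$$
\frac1r\langle\Xi\,\Omega'\mathsf A\Omega'^\top O^\top,U\rangle .
$$

This is a sum with one term for each eigenspace. Each term has mean zero by the trace condition, and is $36\varrho_0\sqrt m/r$-Lipschitz in its rotation. By (10), it exceeds $\zeta/R$ in magnitude with probability at most

$$
2\exp\Big(-\frac{c\,r^3\zeta^2}{R^2\varrho_0^2\,m}\Big)\le2\exp(-m^2R^{-C}).
$$

A union bound over the eigenspaces completes the proof. ∎
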